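\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\newtheorem{lem}{Lemma}
\newtheorem{thm}[lem]{Theorem}
\newtheorem{prp}[lem]{Proposition}
\newtheorem{cor}[lem]{Corollary}
\newcommand{\sX}{\mathbb{X}}
\newcommand{\med}{\operatorname{med}}
\newcommand{\Seg}{\mathsf{Seg}}
\newcommand{\Out}{\mathsf{Out}}
\newcommand{\Sgn}{\mathsf{Sgn}}

\title{Depth-Free Bounds on Linear Regions of Deep Rectifier Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The number of linear regions is a standard measure of what a network of rectified linear units (ReLUs) can express. The known upper bounds, including the activation-based bound of Serra and Ramalingam, pay one factor for every layer. They can therefore be exponential in the depth when the true number is polynomial. In this work, we remove the depth from the bound. Let $\Pi$ be the number of systems of vertex-disjoint paths that start at the inputs, counted before or after the stable units are eliminated. Our first contribution is a construction showing that every connection graph with $d$ inputs carries a network with $\Pi^{\Omega(1/d)}$ regions. Our second contribution is an upper bound of $\Pi^{O(1)}$, whose exponent is independent of the depth, the width, and the input dimension. Together, for each fixed input dimension, these bounds determine the logarithm of the maximum number of regions of every architecture, of any depth, up to a constant factor.
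\end{abstract}

\section{Introduction}

A rectifier network is affine on each set of inputs that activate the same units. These sets are its linear regions, and their number can grow exponentially with the depth~\cite{Montufar14,Telgarsky}. Counting them is computationally hard~\cite{Stargalla}, so networks are usually compared through bounds.

Depth alone does not produce this growth. The exponential constructions repeatedly split a signal and merge it again, and a network may offer few opportunities to do so. Its connections may have been pruned, or many of its units may never change state. In this paper we show that the relevant resource is the number of paths through the network. Once paths are counted, the depth has no further effect on the order of magnitude of the logarithm of the maximum number of regions.

\subsection{Linear Regions and Network Structure}

Upper bounds are usually obtained by applying the theory of hyperplane arrangements~\cite{Zaslavsky} to one layer at a time. This gives a product over the layers~\cite{Raghu,Montufar17}, which was sharpened by tracking the dimension lost to inactive units~\cite{STR} and then by better histograms of that loss~\cite{HvdG,Xie,Hinz}. There are versions for convolutional layers~\cite{Xiong} and for general piecewise linear activations~\cite{Goujon}. With one input and fully connected layers of widths $n_l\ge3$, the maximum is exactly $\prod_l(n_l+1)$~\cite{STR}.

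Serra and Ramalingam~\cite{SR} made the bound depend on the trained network. Suppose that, when at most $k$ units of layer $l-1$ are active, at most $\mathcal A_l(k)$ units of layer $l$ can be active and at most $\mathcal I_l(k)$ are unstable. Their Theorem~2 bounds the number of regions of a network with $n_0$ inputs and $L$ layers by
\begin{equation}\label{eq:SR}
\sum_{j_1,\dots,j_L}\ \prod_{l=1}^L\binom{\mathcal I_l(k_{l-1})}{j_l},
\qquad 0\le j_l\le\min\{k_0,\dots,k_{l-1},\mathcal I_l(k_{l-1})\},
\end{equation}
where $k_0=n_0$ and $k_l=\mathcal A_l(k_{l-1})-j_l$, as in the recurrence of their proof. Cai et al.~\cite{Cai} later accounted for random pruning through the ranks of the weight matrices. Both approaches pass only a few numbers from one layer to the next, and so they lose track of which units are connected across many layers. For a single input, the counting argument of Telgarsky~\cite{Telgarsky} can be run along the connections. It gives $2^L$ times the number of paths, which is still exponential in the depth.

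\subsection{Counting and Depth Reduction}

Our upper bound draws on three lines of work. The first bounds the size of a set family by the number of sets that it shatters~\cite{Pajor}. We use a variant of order shattering~\cite{ARS} that is adapted to a partial order. The second is the rebalancing of formulas and trees~\cite{Brent,MillerReif}, in which a long chain of operations is summarized by a few parameters. For ReLUs the summary is a median of three numbers. The third is the Bethe lower bound on the permanent~\cite{Schrijver,Gurvits}, which converts fractional flows into systems of disjoint paths. Our lower bound composes the zigzag functions of~\cite{Montufar14,Telgarsky}; the new part is finding room for them in an arbitrary graph.

\subsection{Contributions of This Paper}

Let $G$ be a connection graph with $d$ inputs, let $\Pi$ be its number of systems of disjoint paths from the inputs, and let $N(G)$ be the maximum number of regions of a network on $G$. We prove that
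\begin{equation}\label{eq:main}
\frac{1}{172\,d}\,\log\Pi\ \le\ \log N(G)\ \le\ 2100\,\log\Pi .
\end{equation}
The quantity $\log_2N(G)$ is the Minimum Activation Pattern Size (MAPS) of~\cite{SR}. The constants in~\eqref{eq:main} are not optimized. In more detail, our results are the following:
\begin{enumerate}[(i)]
\item On any graph, we construct a network whose number of regions is at least a fixed power of the number of paths from any one input. See Theorem~\ref{thm:lower}.
\item We bound the number of regions of any network by a fixed power of $\Pi$, which may be computed on the unstable units alone. See Theorem~\ref{thm:upper}. This replaces an exponential dependence on the depth in~\eqref{eq:SR} by a polynomial one whenever the input dimension is fixed and the number of paths is polynomial.
\item We show that the counting method behind (ii) also gives a bound that never exceeds~\eqref{eq:SR}, with $\mathcal A_l$ and $\mathcal I_l$ evaluated as in~\cite{SR}. See Proposition~\ref{prp:SR}.
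\end{enumerate}

\section{Preliminaries and Notations}

Let $G$ be a finite directed acyclic graph. Its $d=n_0$ nodes without parents are the \emph{inputs}, and the other nodes are the \emph{units}. A network on $G$ has a real weight $w_{vu}$, possibly zero, on each edge $u\to v$ and a bias $b_v$ on each unit. Input $i$ outputs $h_i=x_i$, and unit $v$ outputs $h_v=\sigma(g_v)$, where
\[
g_v=b_v+\sum_{u\to v}w_{vu}h_u,\qquad \sigma(z)=\max\{0,z\}.
\]
This covers layered, pruned, and convolutional networks, as well as skip connections. Unit $v$ is \emph{active} if $g_v>0$, and the \emph{activation pattern} at $x$ is the set of active units. As in~\cite{SR}, the number $N$ of linear regions is the number of patterns that occur on the domain $\sX\subseteq\mathbb R^d$. Our upper bounds hold for every $\sX$, and our lower bound holds for $\sX=[0,1]^d$.

Paths are directed and may consist of a single node. Let $P_i$ be the number of paths that start at input $i$, and let $P=\sum_iP_i$. A \emph{linkage} consists of one path starting at each input, with no two paths sharing a node. Let $\Pi$ be the number of linkages, so that $\Pi\le\prod_iP_i$. An \emph{antichain} is a set of nodes none of which is an ancestor of another.

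A unit is \emph{stably active} or \emph{stably inactive} if it has that state on all of $\sX$, and \emph{unstable} otherwise. The \emph{reduced graph} has the inputs and the unstable units as nodes. It has an edge $u\to v$ if $G$ has a path from $u$ to $v\neq u$ whose interior nodes are all stably active. Substituting $h_v=g_v$ or $h_v=0$ for the stable units gives a network on the reduced graph with the same number of regions on $\sX$.

\section{Counting and Shattering}\label{sec:count}

We will need to count outcomes of comparisons that are not units of the network. A \emph{test system} on a subset of $\mathbb R^m$ is a finite set $V$ of \emph{tests} with a strict partial order. The tests below $v$ are its \emph{prerequisites}. At each point $x$, some set $S(x)\subseteq V$ of tests is \emph{positive}. We require that each outcome of the prerequisites of $v$ selects an affine function $g$ such that, at the points with this outcome, $v$ is positive exactly when $g(x)>0$. Test $v$ \emph{reads} coordinate $i$ if one of these functions involves $x_i$. The units of a network form a test system in which the prerequisites are the ancestor units.

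For disjoint sets $A,D\subseteq V$ and a set $S\subseteq V$, we say that $A$ is \emph{shattered over} $(S,D)$ if for every $B\subseteq A$ there is a point $x$ with $S(x)\cap A=B$ and $S(x)\cap D=S\cap D$. Fix a linear order $\prec$ in which each test comes after its prerequisites. A \emph{frontier} of $T\subseteq V$ is the set of maximal elements, in the partial order, of a prefix $\{u\in T:u\preceq t\}$ with $t\in T$.

Let $C$ be a set of maximal tests. Let $\mathcal S_C$ be the family of sets $S\subseteq V\setminus C$ such that $C$ is shattered over $(S,V\setminus C)$. In particular, $\mathcal S_\emptyset$ is the family of all outcomes $S(x)$.

\begin{lem}\label{lem:encode}
There is an injective map $S\mapsto T(S)$ on $\mathcal S_C$, with $C\subseteq T(S)\subseteq V\setminus S$, having the following property. Every frontier $A$ of $T(S)$ is shattered over $(S,D)$, where $D$ is the set of prerequisites of members of $A$. Moreover, the affine functions that $S$ selects for the tests in $A$ have linearly independent gradients.
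\end{lem}

The proof is in Appendix~\ref{app:encode}. We count the sets $T(S)$ by giving each test a weight that dominates its prerequisites.

\begin{lem}\label{lem:weights}
Give each coordinate $i$ and each test $v$ a weight in $(0,1]$. Suppose that $\omega_v\ge\omega_i$ whenever $v$ reads $i$, and that $\omega_v$ is at least $e$ times the total weight of the prerequisites of $v$. Then
\[
|\mathcal S_C|\le\prod_{i=1}^m\frac1{\omega_i}\ \prod_{c\in C}e\,\omega_c\ \prod_{v\in V\setminus C}(1+e\,\omega_v).
\]
\end{lem}

\begin{proof}
Let $\prec$ sort the tests by weight, and let $T=T(S)$. For $u\in T$, let $u^*$ be the first member of $T$ that has $u$ as a prerequisite. If there is none, let $u^*$ be an extra root of weight $1$. For $0<\tau<1$, the set $\{u\in T:\omega_u\le\tau<\omega_{u^*}\}$ is empty or a frontier of $T$. Its tests read only coordinates of weight at most $\tau$, so Lemma~\ref{lem:encode} bounds its size by $|\{i:\omega_i\le\tau\}|$. Integrating against $d\tau/\tau$ gives $\prod_{u\in T}\omega_{u^*}/\omega_u\le\prod_i1/\omega_i$. Since the map $S\mapsto T(S)$ is injective,
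\[
|\mathcal S_C|\le\prod_i\frac1{\omega_i}\ \sum_{T}\ \prod_{u\in T}\frac{\omega_u}{\omega_{u^*}},
\]
where $T$ ranges over its image.

The pointers $u\mapsto u^*$ form a rooted tree, and different sets $T$ give different trees. For a test $v$, consider all trees rooted at $v$ in which each other node $u$ is a prerequisite of $u^*$. Let $Z_v$ be the sum of $\prod_{u\ne v}\omega_u/\omega_{u^*}$ over these trees. By induction along $\prec$, with $u$ ranging over the prerequisites of $v$,
\[
Z_v\le\prod_u\Big(1+Z_u\frac{\omega_u}{\omega_v}\Big)\le\exp\Big(e\sum_u\frac{\omega_u}{\omega_v}\Big)\le e.
\]
Every member of $C$ points to the extra root, and any other test may or may not do so. The sum over $T$ is therefore at most $\prod_{c\in C}Z_c\omega_c\prod_{v\notin C}(1+Z_v\omega_v)$.
\end{proof}

Applied directly to the units, Lemma~\ref{lem:weights} loses a constant factor per input at every layer. Section~\ref{sec:ub} avoids this loss by choosing other tests.

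\section{Constructive Lower Bound}\label{sec:lb}

Let $z_q(t)$ be the distance from $qt$ to the nearest even integer. On $[0,1]$ this is a zigzag with $q$ affine pieces, and $z_q\circ z_Q=z_{qQ}$. We use two ways of computing it. The first needs one node with many parents:
\begin{equation}\label{eq:wide}
z_q(t)=q\,\sigma(t)+2q\sum_{k=1}^{q-1}(-1)^k\sigma(t-k/q).
\end{equation}
The second needs a long path. Let $\ell_k$ be the affine function on the $k$-th piece of $z_q$, and put
\begin{equation}\label{eq:long}
\phi_1=\ell_1,\qquad \phi_{k+1}=\ell_{k+1}+(-1)^k\sigma\big((-1)^k(\phi_k-\ell_{k+1})\big).
\end{equation}
Thus $\phi_{k+1}$ is the minimum of $\phi_k$ and $\ell_{k+1}$ for odd $k$, and their maximum for even $k$. By induction, $\phi_k$ equals $z_q$ on $[0,k/q]$ and $\ell_k$ on $[k/q,1]$. Hence $\phi_q=z_q$ on $[0,1]$.

We sweep through the graph while keeping a set of nodes that all have access to the same zigzag. At each step, either this set grows substantially, or many of its members can be given disjoint parts of the graph in which to fold the zigzag again.

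\begin{thm}\label{thm:lower}
Every graph $G$ satisfies $N(G)\ge(\max_iP_i)^{1/172}\ge\Pi^{1/(172d)}$.
\end{thm}

\begin{proof}
We use one input $x\in[0,1]$, from which $P_*=\max_iP_i$ paths start. All parameters that we do not specify are zero. Let $\beta(v)$ be the number of paths that start at $v$, and write $\beta(R)=\sum_{v\in R}\beta(v)$.

A \emph{stage} consists of a nonempty antichain $R$, a number $B>0$, and an integer $Q\ge1$ with the following properties. First, $B\le\beta(v)<2B$ for all $v\in R$. Second, parameters have been fixed only for units outside the set $D$ formed by $R$ and its descendants, and their nonzero weights come only from fixed units and $x$. Third, each $v\in R$ is \emph{supplied} with $t=z_Q(x)$, meaning that $t$ is an affine combination of the outputs of parents of $v$ that are fixed or equal to $x$. In the first stage, $R$ consists of the input, which outputs $t$ itself, and $B=P_*$ and $Q=1$. Writing $r=|R|$, we maintain
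\begin{equation}\label{eq:potential}
Q^{84}\,r\sqrt B\ge\sqrt{P_*}.
\end{equation}

For $v\in D$, let $\nu(v)$ be the number of paths from $R$ to $v$, and let $D_j=\{v\in D:2^j\le\nu(v)<2^{j+1}\}$. A node of $D_j$ has at most one parent in $D_j$, and a path between two nodes of $D_j$ stays in $D_j$. The set $D_0$ is a forest with roots $R$. Consequently, we can make each $u\in D_0$ output $\sigma(t-\theta_u)$, for any thresholds $\theta_u$ that start at $0$ and are nondecreasing along a topological order.

\emph{Stopping.} Suppose that $|D_0|\ge rB/12$. Choose distinct thresholds in $[0,1)$. The vector of outputs of $D_0$ then has $Q|D_0|$ distinct affine pieces, so $N\ge Q|D_0|$. Since also $|D_0|\ge r$, we have $|D_0|\ge r\sqrt{B/12}$, and~\eqref{eq:potential} gives $N^{168}\ge P_*/12$. If $P_*\ge2$, then clearly $N(G)\ge2$, and so $N(G)^{172}\ge P_*$. The case $P_*=1$ is trivial.

Suppose from now on that $|D_0|<rB/12$. We construct a new stage with a smaller set $D$, so the process eventually stops.

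\emph{Finding targets.} For $j\ge1$ and $v\in D_j$, the \emph{chain} of $v$ is the longest path in $D_j$ that ends at $v$. Let $m(v)$ be the number of edges from $D_0$ to this chain. It equals the number of paths from $R$ to $v$ that go directly from $D_0$ to $D_j$, so $m(v)<2^{j+1}$. Let $c(v)$ be the number of paths that start at $v$ and contain no other node of $D_j$. Classifying paths by their last node in $D_j$ gives
\begin{equation}\label{eq:classify}
\beta(R)=|D_0|+\sum_{j\ge1}\sum_{v\in D_j}m(v)c(v),
\qquad
\sum_{v\in D_j}2^jc(v)\le\beta(R).
\end{equation}
Put $q_j=1+\lfloor2^{j/6}\rfloor$, and call $v\in D_j$ \emph{rich} if $m(v)>(q_j-1)^2$. Every node of $D_1$ is rich, because $m=\nu\ge2$ there. The nodes that are not rich thus contribute to the double sum at most
\[
\beta(R)\sum_{j\ge2}\frac{(q_j-1)^2}{2^j}\le\beta(R)\Big(\frac{15}{32}+\sum_{j\ge6}2^{-2j/3}\Big)<\frac23\,\beta(R).
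\]
Let $R_j$ be the set of rich nodes of $D_j$ whose chain contains no other rich node. It is an antichain, and $\beta(R_j)$ is the sum of $c(v)$ over the rich nodes of $D_j$. As $\beta(R)\ge rB$, it follows from~\eqref{eq:classify} that $\sum_j2^{j+1}\beta(R_j)\ge rB/4$.

Split $R_j$ into the sets $R_{j,i}=\{v\in R_j:2^{-i}B\le\beta(v)<2^{1-i}B\}$, $i\ge0$. Then $\sum_{j,i}2^{j+2-i}|R_{j,i}|\ge r/4$. Because $\sum_{j\ge1}2^{-j}\sum_{i\ge0}2^{-i/4}<8$, some pair $(j,i)$ satisfies
\begin{equation}\label{eq:targets}
|R_{j,i}|\ge r\,2^{3i/4-2j-7}.
\end{equation}
We call the members of this set \emph{targets}. The next stage has $B'=2^{-i}B$.

\emph{Case $i\ge8j+28$.} Let every proper ancestor of a target in $D$ output $t$, by copying a parent or using its supply. Take $R'=R_{j,i}$ and $Q'=Q$. By~\eqref{eq:targets}, $r\sqrt B$ is multiplied by at least $2^{i/4-2j-7}\ge1$.

\emph{Case $i<8j+28$.} A target has fewer than $2^{j+1}$ ancestors in $R$. A node $u\in R$ has fewer than $2^{i+1}$ targets as descendants, since they form an antichain and $\beta(u)<2B$. A greedy choice therefore gives a set $R'$ of at least $2^{-i-j-2}|R_{j,i}|$ targets, no two of which share an ancestor in $R$. Hence no two share an ancestor in $D$, and we may treat them separately.

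Let $q=q_j$ and $v\in R'$. Since $v$ is rich, one of the following holds.
\begin{itemize}
\item Some node on the chain of $v$ has $q$ parents in $D_0$. Give these parents the thresholds $0,1/q,\dots,(q-1)/q$ in topological order, and extend the thresholds monotonically to their ancestors in $D_0$. By~\eqref{eq:wide}, that node is supplied with $z_q(t)$.
\item Some $q$ nodes $v_1,\dots,v_q$ on the chain, in this order, have a parent in $D_0$. Let these parents output $t$. For $k<q$, let $v_k$ compute the ReLU term in~\eqref{eq:long}, and copy this nonnegative value along the chain. Inductively, $v_{k+1}$ is supplied with $\phi_{k+1}(t)$, and so $v_q$ is supplied with $z_q(t)$.
\end{itemize}
Copying along the rest of the chain supplies $v$ with $z_{qQ}(x)$, and we take $Q'=qQ$. Since $q\ge\max\{2,2^{j/6}\}$, the quantity $r\sqrt B$ is multiplied by at least
\[
2^{-3i/4-3j-9}\ge2^{-9j-30}\ge q^{-84}.
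\]

In both cases~\eqref{eq:potential} is preserved. Only proper ancestors of the antichain $R'$ have been fixed, so we have a new stage.
\end{proof}

\section{Analytical Upper Bound}\label{sec:ub}

Our main result shows that a polynomial in $\Pi$ is also an upper bound.

\begin{thm}\label{thm:upper}
Every rectifier network on a graph $G$ with $d$ inputs, of any depth and on any domain, has
\[
N\le\min\big\{\Pi^{2100},\ 245\,(4P)^{30d}\big\}
\]
linear regions. The same holds when $\Pi$ and $P$ are computed in the reduced graph.
\end{thm}

We derive it from a family of bounds, each of which takes one pass over the edges to evaluate. Give every node a \emph{scale} $\alpha_v>0$, and let $f_v=\sum_{u\to v}\alpha_u$ for each unit $v$. Let $K$ be the set of units with $\alpha_v<f_v$. These units play the role of bottlenecks. Outside $K$, scales only need to add up along the edges, with no extra factor per layer.

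\begin{prp}\label{prp:scales}
For any choice of scales,
\[
N\le\exp\Big(11\sum_{\text{units }v}\alpha_v\Big)
\prod_{\substack{\text{inputs }i\\ \alpha_i\le1/2}}\Big(\frac2{\alpha_i}\Big)^{30}
\ \prod_{v\in K}4\Big(\frac{8f_v}{\alpha_v}\Big)^{30}.
\]
\end{prp}

\begin{proof}
In Steps 1--3 we assume that $K=\emptyset$ and that all scales are at most $1/2$. We discard the edges of weight zero; units left without parents cause no difficulty.

\emph{Step 1: segments.} Let $k(v)=\lfloor\log_2\alpha_v\rfloor$, and let $k_0$ be its minimum over all nodes. For $k_0\le k\le k(v)$, at most one parent $u$ of $v$ satisfies $\lfloor\alpha_u/2^k\rfloor=\lfloor\alpha_v/2^k\rfloor$. Indeed, such a parent has $\alpha_u\ge2^k$ and $\alpha_u>\alpha_v-2^k$, so two of them would have total scale above $\alpha_v$. Following these parents backward as far as possible gives a path $u_0\to\dots\to u_m=v$. We call it the \emph{$k$-segment} of $v$, and we call $u_0$ its \emph{head}. The other parents of $u_1,\dots,u_m$ are its \emph{side parents}. Their total scale is at most $\alpha_v-\alpha_{u_0}<2^k$.

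Let $F_{v,k}(z)$ be the output of $v$ when the output of the head is replaced by $z\in[-\infty,\infty]$ and the side parents keep their outputs. Let $\Lambda_{v,k}(z)$ be the same expression without the ReLUs of $u_1,\dots,u_m$. It is affine in $z$ and in the outputs of the side parents. We claim that
\begin{equation}\label{eq:median}
F_{v,k}(z)=\med\{F_{v,k}(-\infty),\ \Lambda_{v,k}(z),\ F_{v,k}(\infty)\}.
\end{equation}
This is clear for $m=0$. It follows by induction on $m$, because monotone maps commute with the median, and $\med\{a,\sigma(s),b\}=\med\{a,s,b\}$ when $a,b\ge0$.

The signs of the weights along the segment determine the order of the two values $F_{v,k}(\pm\infty)$ and whether each is infinite. Two comparisons therefore suffice to identify the median in~\eqref{eq:median}. Comparisons that involve an infinite value have a constant outcome and are omitted.

\emph{Step 2: tests.} We group tests into \emph{blocks} of at most six. Each block \emph{calls} some other blocks. The prerequisites of a test are the earlier tests of its block and all tests in the blocks called directly or indirectly. A block \emph{resolves} a quantity if the outcomes in that block and in those it calls select an affine expression for the quantity in terms of $x$. Infinite constants count as resolved. Each block also has a \emph{size}. The blocks of an input are empty and call nothing. A unit $v$ has the following blocks.
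\begin{itemize}
\item $\Seg(v,k)$, for $k_0\le k\le k(v)$, has size $2^k$. It resolves $F_{v,k}(\pm\infty)$ and the outputs of the side parents. For $k=k_0$ there are no side parents, and the block is empty.

For $k>k_0$, let $a$ be the head of the $(k-1)$-segment of $v$. If $a$ is also the head of the $k$-segment, the block is empty and calls $\Seg(v,k-1)$. Otherwise the $k$-segment is the $(k-1)$-segment of a parent $u$ of $a$, followed by that of $v$. Then
\[
F_{v,k}(\pm\infty)=F_{v,k-1}\Big(\sigma\Big(w_{au}F_{u,k-1}(\pm\infty)+b_a+\sum_{u'\to a,\ u'\ne u}w_{au'}h_{u'}\Big)\Big).
\]
The block calls $\Seg(u,k-1)$, $\Seg(v,k-1)$, and $\Out(u')$ for the side parents $u'$ in this sum. For each sign, it uses one test for $\sigma$ and two for~\eqref{eq:median}.

\item $\Out(v)$ has size $\sqrt2\cdot2^{k}$, where $k=k(v)$, and resolves $h_v$. Let $a$ be the head of the $k$-segment of $v$. Each parent of $a$ has scale below $2^k$, and their total scale is below $2^{k+1}$. The block calls $\Seg(v,k)$ and $\Out(u)$ for these parents $u$. It uses one test for the sign of $g_a$, if $a$ is a unit, and two for $h_v=F_{v,k}(h_a)$.

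\item $\Sgn(v)$ has size $2^{k(v)+1}$. It calls $\Out(u)$ for the parents $u$ of $v$ and consists of the single test $g_v>0$.
\end{itemize}
The size of $\Out(u)$ is at most $\sqrt2\,\alpha_u$. Inspecting the three cases shows that a block of size $s$ directly calls blocks of size at most $s/\sqrt2$ each and at most $3s$ in total. In particular, the definition is not circular. Scales are nondecreasing along edges, so the tests of such a block read only inputs with $\alpha_i\le\sqrt2\,s$. For $\Seg(v,k)$, this holds because its tests depend on $x$ only through the side parents.

\emph{Step 3: weights.} Give the $j$-th test in a block of size $s$ the weight $3\cdot4^{j-7}s^{30}$. Give input $i$ the weight $(\alpha_i/2)^{30}$. We claim that a block of size $s$, together with all blocks it calls directly or indirectly, has total weight at most $s^{30}$. By induction, the called blocks weigh at most
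\[
3s\,(s/\sqrt2)^{29}\le4^{-6}s^{30}.
\]
Adding the first $j-1$ tests of the block gives at most $4^{j-7}s^{30}$. This proves the claim, and it shows that each test weighs at least three times as much as its prerequisites. An input read by the block weighs at most $2^{-15}s^{30}$, which is less than any of its tests.

The blocks of a unit $v$ have distinct sizes, all powers of $\sqrt2$ and at most $2\alpha_v\le1$. Hence all weights are at most $1$, and the tests of $v$ weigh at most $2(2\alpha_v)^{30}\le4\alpha_v$ in total. Let $C$ consist of the tests $\Sgn(c)$ for some units $c$. These tests are maximal, so Lemma~\ref{lem:weights} and $4e<11$ give
\begin{equation}\label{eq:checks}
|\mathcal S_C|\le\exp\Big(11\sum_v\alpha_v\Big)\prod_i\Big(\frac2{\alpha_i}\Big)^{30}\prod_{c}e\,(2\alpha_c)^{30}.
\end{equation}
If the units $c$ have no children, we omit their other blocks, and the sum over $v$ then excludes them. Since the outcomes of the tests determine the activation pattern, $C=\emptyset$ proves the proposition in the present case.

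\emph{Step 4: arbitrary scales.} Choose one point for each pattern. Go through the units in reverse topological order, lowering each bias by a sufficiently small amount. The chosen points keep their patterns, and no $g_v$ vanishes at any of them.

Fix the states of the units in $K$ and of the other units with $\alpha_v>1/2$. We count the chosen patterns that have these states. For each inactive $v\in K$, replace $h_v$ by $0$. For each active $v\in K$, replace $v$ by a new input $\xi_v$ of scale $\alpha_v$. Then delete all nodes of scale above $1/2$. No remaining unit had a deleted node as a parent. Finally, for each active $v\in K$ with $f_v\le1/4$, add a \emph{check unit} of scale $2f_v$, without children, whose pre-activation is $\varepsilon_v=g_v-\xi_v$. The new network satisfies the assumptions of Steps 1--3. We take its whole input space as the domain and let $C$ consist of the tests of the check units.

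Each $g_v$ depends only on $x$ and on earlier new inputs. Replacing the coordinates $\xi_v$ that have check units by $\varepsilon_v$ is therefore a piecewise linear homeomorphism. In the new coordinates, each pattern being counted holds, on the remaining original units, in a neighborhood of a point with $\varepsilon=0$. The tests outside $C$ are sign tests of piecewise linear functions, so they are locally constant outside a null set. By Fubini's theorem, there is one small vector $\varepsilon^*$ such that each of these neighborhoods contains a point with $\varepsilon=\varepsilon^*$ outside that null set.

Shift the biases of the check units so that they test $\varepsilon_v>\varepsilon^*_v$. This changes no other test. Near each of the points just found, $C$ takes all outcomes while the other tests stay fixed. Distinct patterns thus give distinct members of $\mathcal S_C$.

In~\eqref{eq:checks}, an active $v\in K$ with a check unit contributes $(2/\alpha_v)^{30}e(4f_v)^{30}=e(8f_v/\alpha_v)^{30}$. Without a check unit it contributes at most $(8f_v/\alpha_v)^{30}$, since $f_v>1/4$. Summing over the states fixed above gives a factor of at most $4(8f_v/\alpha_v)^{30}$ for each $v\in K$, and a factor $2\le\exp(11\alpha_v)$ for each other fixed unit.
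\end{proof}

It remains to choose scales whose cost is controlled by $\Pi$. The next lemma discounts the nodes through which many paths pass. Its proof is in Appendix~\ref{app:prices}.

\begin{lem}\label{lem:prices}
Suppose that every input has a child. There are numbers $y_v\ge1$, one for each node, such that
\[
\sum_v\ln y_v\le10\ln\Pi
\qquad\text{and}\qquad
\sum_\gamma\prod_{v\in\gamma}\frac1{y_v}\le8\ln\Pi,
\]
where $\gamma$ ranges over the paths from an input to a unit.
\end{lem}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the second bound, let $\alpha_v$ be the number of paths from the inputs to $v$, divided by $2P$. Then $K=\emptyset$ and the scales sum to $1/2$. Proposition~\ref{prp:scales} gives $N\le e^{11/2}(4P)^{30d}$.

For the first bound, we may assume that there is a unit and delete the inputs without children. Take $y$ from Lemma~\ref{lem:prices}. Every member of $K$ costs a constant factor, even if $y_v$ is close to $1$, so we choose $K$ at random. Include each unit $v$ independently with probability $\theta_v=\min\{1,2\ln y_v\}$. Set $\alpha_i=1/y_i$ on the inputs. In topological order, set $\alpha_v=f_v/(2y_v)$ for $v\in K$ and $\alpha_v=f_v$ otherwise.

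The ratios $\alpha_v/f_v$ are independent, and each has expectation at most $1/y_v$. This is clear if $\theta_v=1$. Otherwise the expectation is at most $1-\theta_v/2=1-\ln y_v\le1/y_v$. Expanding the scales as sums over paths, we find that the expected total scale of the units is at most $8\ln\Pi$.

Now take logarithms in Proposition~\ref{prp:scales}. Input $i$ contributes at most $60\ln y_i$. The last product contributes, in expectation and for each unit $v$,
\[
\theta_v\big(\ln4+30\ln(16y_v)\big)\le85\,\theta_v+30\ln y_v\le200\ln y_v.
\]
Hence $\ln N\le(88+2000)\ln\Pi$. Both bounds also apply to the equivalent network on the reduced graph.
\end{proof}

\section{Comparisons}

Theorems~\ref{thm:lower} and~\ref{thm:upper} prove~\eqref{eq:main}. In particular, they decide when repeating a pruning mask gives exponential growth.

\begin{cor}
Let $G_L$ have $n$ inputs and $L$ layers of width $n$, with the connections into every layer given by a fixed $0$--$1$ matrix $M$ of spectral radius $\rho$. If $\rho>1$, then $N(G_L)\ge(\rho^L/n)^{1/172}$. If $\rho\le1$, then $N(G_L)$ is bounded by a polynomial in $L$.
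\end{cor}

\begin{proof}
We have $P=\sum_{l=0}^L\mathbf 1^TM^l\mathbf 1$. This is at least $\rho^L$, and by the Jordan form it is $O(L^n)$ when $\rho\le1$.
\end{proof}

For example, take lower triangular weight matrices of a fixed size $n\ge3$. Their mask has $\rho=1$, so the number of regions is polynomial in $L$, whatever the weights. These matrices can have full rank. Every bound that uses only the widths, such as those for fully connected networks in~\cite{STR,HvdG,Xie,Hinz}, is at least $(n+1)^L$, because that many regions are attained in~\cite{STR}.

The activation-based bound can be just as large. Suppose that all units are unstable with negative biases, and that the first unit of each layer has positive outgoing weights. The estimates of~\cite{SR}, recalled in Appendix~\ref{app:SR}, give $\mathcal A_l(k)=\mathcal I_l(k)=n$ for $k\ge1$. The terms of~\eqref{eq:SR} with all $j_l\le1$ then already sum to $(n+1)^L$.

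The exponents in~\eqref{eq:main} cannot be replaced by a common value, even for $d=1$. A single path with $L$ units has $N(G)=\Pi=L+1$. Fully connected layers of width $3$ have $\Pi<3^{L+1}$ and $N(G)=4^L$~\cite{STR}. The best exponent in Theorem~\ref{thm:upper} is therefore at least $\log_34>1$.

\section{Conclusion}

This paper showed that the number of linear regions of a rectifier network is at most a fixed power of its number of linkages. For fixed input dimension, another fixed power is attained on every graph. Earlier work explained losses of expressiveness by narrow layers and stable units. Our bounds add the way in which the remaining units are connected, and they determine MAPS up to a constant factor at every depth.

Two gaps remain. The constants are too large for Theorem~\ref{thm:upper} to improve on~\eqref{eq:SR} for dense or small networks, where Proposition~\ref{prp:SR} is the appropriate bound. Moreover, the two sides of~\eqref{eq:main} differ by a factor of order $d$. Some dependence on $d$ is necessary, since $L$ fully connected layers of width $d$ have $\Pi\ge(d!)^L$ and at most $2^{dL}$ regions. We do not know whether a factor polylogarithmic in $d$ suffices.

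\appendix

\section{Encoding Outcomes by Shattered Frontiers}\label{app:encode}

\begin{proof}[Proof of Lemma~\ref{lem:encode}]
Given $S\in\mathcal S_C$, start with $D=V\setminus C$ and $A=T=C$. Repeat the following until $D\cup A$ is empty.
\begin{enumerate}[(a)]
\item If some test in $D$ is a prerequisite of no test in $D\cup A$, remove the last such test $u$ from $D$. If $u\notin S$ and $A\cup\{u\}$ is shattered over $(S,D)$ for the new $D$, add $u$ to $A$ and to $T$.
\item Otherwise, remove the last test from $A$.
\end{enumerate}
Let $T(S)$ be the final set $T$. Throughout, $A$ is shattered over $(S,D)$, and all prerequisites of tests in $D\cup A$ lie in $D$.

\emph{Injectivity.} The sequence of pairs $(D,A)$ is determined by $T(S)$. Suppose that $T(S)=T(S')$ with $S\ne S'$. Among the tests on which $S$ and $S'$ differ, let $u$ be the last to leave $D$, say with $u\in S'\setminus S$. Just before it leaves, $A$ is shattered over both $(S,D)$ and $(S',D)$, and these differ only at $u$. So $A\cup\{u\}$ is shattered over $(S,D\setminus\{u\})$, and $u\in T(S)$. But $u\notin T(S')$, a contradiction.

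\emph{Frontiers.} Consider the moment when step (b) is about to remove $t$. Every test in $D$ is then a prerequisite of a test in $D\cup A$, and by transitivity of a test in $A$. Thus $t$ is the last test of $D\cup A$. The same was true of the tests removed from $A$ earlier, so they come after $t$. Hence $\{u\in T(S):u\preceq t\}=T(S)\cap(D\cup A)$, and the maximal elements of this set are exactly $A$. Every frontier arises in this way, and is therefore shattered as claimed.

\emph{Independence.} Suppose that the selected functions satisfy $\sum_{a\in A}\lambda_ag_a\equiv\mu$ for a constant $\mu$ and some $\lambda\ne0$. A shattering point at which exactly the tests with $\lambda_a>0$ are positive gives $\mu\ge0$. One at which exactly those with $\lambda_a<0$ are positive gives $\mu\le0$. At least one of the two inequalities is strict, a contradiction.
\end{proof}

\section{From Fractional Flows to Linkages}\label{app:prices}

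We use the following inequality of Gurvits~\cite{Gurvits}, derived from that of Schrijver~\cite{Schrijver}. Put $\varphi(t)=(1-t)\ln(1-t)$, with $0\ln0=0$. If $M$ is a square $0$--$1$ matrix and $X$ is a doubly stochastic matrix that vanishes wherever $M$ does, then
\begin{equation}\label{eq:bethe}
\ln\operatorname{per}M\ge\sum_{i,j}\big(-X_{ij}\ln X_{ij}+\varphi(X_{ij})\big).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
Give a path $\gamma$ from an input to a unit the mass $\mu(\gamma)=\prod_{v\in\gamma}1/y_v$, and let $Z=\sum_\gamma\mu(\gamma)$. Choose $y\ge1$ to minimize $Z+\frac12\sum_v\ln y_v$. The minimum exists because the sublevel sets are compact. Let $p_v$ be the mass of the paths through $v$. The derivative of the objective in $\ln y_v$ is $\frac12-p_v$. Hence $p_v\le\frac12$, with equality if $y_v>1$, and so
\[
H:=-\sum_\gamma\mu(\gamma)\ln\mu(\gamma)=\sum_vp_v\ln y_v=\frac12\sum_v\ln y_v.
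\]

Let $p_{uv}$ be the mass of the paths that use the edge $u\to v$. Let $a_v$ be the mass of the paths that end at unit $v$, and put $a_i=1/y_i$ on the inputs. Then $p_{uv}/p_v=a_u/(y_va_v)$. Therefore a path $\gamma$ ending at $t$ has mass $a_t\prod p_{uv}/p_v$, with the product taken over its edges. It follows that $H=H_1+H_2$, where
\[
H_1=\sum_{u\to v}p_{uv}\ln\frac{p_v}{p_{uv}}\ge0,
\qquad
H_2=-\sum_{\text{units }v}a_v\ln a_v\ge Z\ln2.
\]
It suffices to show that $H\le5\ln\Pi$.

Let $M$ have a row for each node, a column for each unit, and $d$ terminal columns. Put a one at $(u,v)$ for each edge, at $(v,v)$ for each unit, and everywhere in the terminal columns. Since $G$ is acyclic, a perfect matching of $M$ amounts to a linkage and an assignment of terminals to its $d$ endpoints, with the unused units matched to themselves. Thus $\operatorname{per}M=d!\,\Pi$.

Put $X_{uv}=p_{uv}$ on the edges and $X_{vv}=1-p_v$. In each terminal column, put $a_v/d$ in the row of unit $v$ and $(1-p_i)/d$ in the row of input $i$. Conservation of flow and $\sum_ip_i=Z$ show that $X$ is doubly stochastic. As $\varphi(t)\ge-t$, the terminal columns contribute at least $H_2+d\ln d-d$ to~\eqref{eq:bethe}. The other columns contribute
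\[
H_1-\sum_{\text{units }v}\Big(\varphi(p_v)-\sum_{u\to v}\varphi(p_{uv})\Big).
\]
Now $\varphi(t)=-t+\sum_{k\ge2}t^k/(k(k-1))$ and $\sum_up_{uv}=p_v$. Moreover,
\[
p_v^k-\sum_up_{uv}^k=\sum_up_{uv}\big(p_v^{k-1}-p_{uv}^{k-1}\big)\le(k-1)\,p_v^{k-1}\sum_up_{uv}\ln\frac{p_v}{p_{uv}}.
\]
Since $\sum_{k\ge2}p_v^{k-1}/k\le\frac12$, the other columns contribute at least $H_1/2$.

Altogether, $\ln(d!\,\Pi)\ge H/2+d\ln d-d$. Using $d!\le e\sqrt d\,(d/e)^d$, we get $H/2\le\ln\Pi+\ln(e\sqrt d)$. Every input has a child, so $\Pi\ge d+1$ and $e\sqrt d\le\Pi^{3/2}$. Hence $H\le5\ln\Pi$.
\end{proof}

\section{Refining the Previous Activation-Based Bound}\label{app:SR}

Consider a layered network, with $\prec$ listing the units layer by layer. For $l\ge2$, call a parent $u$ of an unstable unit $v$ in layer $l$ a \emph{trigger} if $b_v\le0<w_{vu}$ or $w_{vu}<0<b_v$. For a subset $Q$ of layer $l-1$, let $I_l(Q)$ be the set of unstable units of layer $l$ with a trigger in $Q$. For $l=1$, let it contain all unstable units of that layer. Let $A_l(Q)$ consist of $I_l(Q)$ and the units of layer $l$ that are stably active or are unstable with positive bias. Propositions~3 and~4 of~\cite{SR} evaluate $\mathcal I_l(k)$ and $\mathcal A_l(k)$ as the maxima of $|I_l(Q)|$ and $|A_l(Q)|$ over $|Q|\le k$.

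For a set $T$ of units with parts $T_l$ in the layers, let $Q_0$ be the set of inputs and $Q_l=A_l(Q_{l-1})\setminus T_l$. Call $T$ \emph{admissible} if $T_l\subseteq I_l(Q_{l-1})$ for all $l$, and every frontier $A$ of $T$ is reached from the inputs by $|A|$ disjoint paths whose other nodes lie in $\bigcup_lQ_l$.

\begin{prp}\label{prp:SR}
The number of linear regions is at most the number of admissible sets. This number is at most~\eqref{eq:SR}, with $\mathcal I_l$ and $\mathcal A_l$ evaluated as above.
\end{prp}

\begin{proof}
Apply Lemma~\ref{lem:encode} to the units with $C=\emptyset$, and let $T=T(S)$. Since $T\cap S=\emptyset$, induction shows that $Q_l$ contains the units of $S$ in layer $l$. Each $v\in T_l$ lies in a frontier, so it takes both states while its parents have their states in $S$. It is therefore unstable and, if $l\ge2$, has an active trigger. Thus $T_l\subseteq I_l(Q_{l-1})$.

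Suppose that a frontier $A$ is not reached by $|A|$ disjoint paths through active units. By Menger's theorem, fewer than $|A|$ nodes meet all such paths. The affine functions selected for $A$ then factor through the values at these nodes, which contradicts their independence. So $T$ is admissible, and injectivity proves the first claim.

Now count the admissible sets with $|T_l|=j_l$. Since $T_l\subseteq A_l(Q_{l-1})$, induction gives $|Q_l|\le k_l$. Given the earlier parts, there are at most $\binom{\mathcal I_l(k_{l-1})}{j_l}$ choices for $T_l$. A nonempty $T_l$ lies in a frontier, and the disjoint paths to it cross each of $Q_0,\dots,Q_{l-1}$. Hence $j_l\le\min\{k_0,\dots,k_{l-1}\}$, and summing gives~\eqref{eq:SR}.
\end{proof}

\end{document}
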